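# A Sharp Threshold for Efficient Space-Time Kriging with Full, Dynamical, or Compact Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a space-time covariance can be tapered at no asymptotic cost in kriging. The field is observed at independent random sites in a bounded subset of $\mathbb R^d\times\mathbb R$, and its spectrum is of product type $(1+|\omega|)^{-d-\alpha}(1+|\tau|)^{-1-\delta}$. This covers space-time Matérn, dynamically supported Wendland, Gneiting and separable models. Smooth tapering in time is asymptotically efficient if and only if $\alpha\ge d\delta$, and smooth tapering in space if and only if $\alpha\le d\delta$. Off the line $\alpha=d\delta$ we identify lags near which no efficient kernel can vanish, even one that is nonstationary and changes with the sample size. On the line, all kernels of the same type predict equally well.

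The tapered and untapered Gaussian measures are orthogonal, so equivalence of measures cannot detect this threshold. We derive it from a general criterion. For comparable stationary kernels, misspecified kriging is efficient exactly when the Kullback–Leibler divergence per observation vanishes after rescaling. The criterion also gives a necessary and sufficient condition for tapering under general spectra.

*Keywords: Covariance tapering; Fixed-domain asymptotics; Generalized Wendland family; Kullback–Leibler divergence; Misspecified kriging; Space-time covariance.*

## 1 Introduction

This paper asks which lags of a space-time covariance can be set to zero without harming prediction. Zeros make the kriging system sparse, and in a purely spatial setting their cost is often asymptotically nil. Three lines of work explain why.

1. *Equivalence of measures.* Stein (1988) showed that a wrong covariance predicts efficiently if its Gaussian measure is equivalent to the true one. Such covariances are called compatible. In dimension at most three, Matérn covariances are compatible with suitable tapered versions (Kaufman et al., 2008) and Generalized Wendland functions (Bevilacqua et al., 2019). See also Stein (2013).

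2. *Spectral ratios.* Under regularity conditions it suffices that the ratio of the spectral densities has a positive limit (Stein, 1993). Furrer et al. (2006) justified tapering in this way, and Bevilacqua and Araya (2026) use the same hypothesis beyond the Gaussian case. Kirchner and Bolin (2022) characterized efficiency that holds uniformly over all linear predictands and all admissible observation schemes. Besides equivalence of the covariance norms, their condition is that the relative covariance operator differs from a scalar by a compact operator.

3. *Rates.* Under isotropic smoothness and noisy data, Xiang et al. (2026) preserve the optimal rate of prediction while the support shrinks.

### 1.1 Context and challenges

Faouzi et al. (2023), continuing Faouzi et al. (2022), posed the space-time question. They compared a fully supported Matérn model, a Wendland model with dynamical support, and a temporally tapered version of the latter. They asked whether sparsity can be gained without losing accuracy, and left the case of smoother temporal tapers open.

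These kernels are not smooth along the coordinate axes, even away from the origin. Stein (2005) drew attention to such *ridges*. In separable models they make range parameters consistently estimable (Ying, 1993; Loh, 2005). Tapering alters a ridge, and we show that this destroys both equivalence and the Kirchner–Bolin condition. In particular, two equivalence statements of Faouzi et al. (2023) do not hold (Remark 4.1). The efficiency criteria above therefore leave their question undecided.

### 1.2 Contribution

We answer the question for prediction at a typical site from scattered data. For product-type spectra, at least one of the two variables can always be tapered at no cost. Both can be tapered exactly when $\alpha=d\delta$ (Theorem 4.1). We also find all efficient kernels of a given type (Theorem 4.2), and settle the cases of the taper of Faouzi et al. (2023) and of smoother ones (Corollary 4.3).

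For example, take the covariance $e^{-|h|-|u|}$ with spatial lag $h$ and temporal lag $u$. For $d=1$, an arbitrarily small compact support costs nothing asymptotically. For $d=2$, space can be tapered freely, but every kernel with a fixed temporal range shorter than the observation period is inefficient.

Two general results lie behind this. Theorem 4.4 characterizes efficiency by an entropy condition and by a spectral condition. Theorem 4.5 characterizes the spectra that can be tapered. The main step is a rigidity property of kriging weights: a kernel that predicts efficiently must reproduce the true covariance matrix, up to a diagonal factor and errors of small rank or small norm.

Section 2 fixes the setting, Section 3 describes the parametric families, and Section 4 states the results. The proofs are in the appendices.

## 2 Background material

### 2.1 Space-time covariance functions and kriging

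Let $D\subset\mathbb R^d$ be bounded, open and nonempty. Put $W=D\times(0,T)$ and $m=d+1$. Lags are written $(h,u)$ and frequencies $k=(\omega,\tau)$. We use $\langle k\rangle=(1+|k|^2)^{1/2}$ and the convention $H(x)=\int e^{ik\cdot x}\widehat H(k)\,dk$. The constants $c,C$ may change from line to line. The field $Z$ is centered and Gaussian, with stationary covariance $K$.

> **Condition A.** The sites $X_0,X_1,\dots$ are independent of each other and of $Z$. They have a common density $p$ on $W$, bounded away from $0$ and $\infty$.

We predict $Z(X_0)$ from $Z(X_1),\dots,Z(X_n)$. A *working kernel* $\widetilde K_n$ is any nonrandom, measurable, strictly positive definite kernel on $W\times W$. Conditionally on the sites, let $v_n$ and $\tilde v_n$ be the kriging variances computed from $K$ and $\widetilde K_n$, and let
$$R_n=\frac{\text{true mean squared error of the predictor built from }\widetilde K_n}{v_n}\ \ge 1 .$$
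The working kernels are *efficient* if $R_n\to1$ in probability. They are *strictly inefficient* if this fails along every subsequence. Equivalently, for some $\varepsilon>0$ we have $\mathbb P(R_n>1+\varepsilon)\ge\varepsilon$ for all large $n$.

### 2.2 Spectral envelopes

> **Condition B.** The *envelope* $f$ is an even, positive, integrable function on $\mathbb R^m$. With $\Phi(\lambda)=\int f/(f+\lambda)$, there are $C,N,b>0$ such that
> $$f(k+l)\le(1+C|l|)^Nf(k)\qquad(k,l\in\mathbb R^m),\tag{2.1}$$
> $$C^{-1}M^{b}\le \Phi(\lambda/M)/\Phi(\lambda)\le CM^{1-b}\qquad(0<\lambda\le1\le M).\tag{2.2}$$

Inequality (2.1) says that $f$ is a temperate weight (Hörmander, 1983, §10.1). Inequality (2.2) expresses positive and finite smoothness. Define $\lambda_n$ by $\Phi(\lambda_n)=n$, and set
$$s_n=n\lambda_n,\qquad \|g\|_n=\frac1n\int\frac{|g(k)|}{f(k)+\lambda_n}\,dk .$$
Thus $\|f\|_n=1$, and $\|g\|_n$ averages $|g|/f$ over the frequencies that $n$ observations can resolve. We shall see that $v_n$ is of order $s_n$.

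Let $K_f$ be the covariance with spectral density $f$. A *symbol* of a function $H$ is a function $g$ such that $|g|\le Cf$ and $H(x)=\int e^{ik\cdot x}g(k)\,dk$ for $x\in W-W$. A stationary covariance $K$ has *order $f$* if it has a symbol and $K-cK_f$ is positive semidefinite on $W$ for some $c>0$.

A spectral density between two positive multiples of $f$ gives order $f$. The local definition also admits long memory. Any two covariances of order $f$ define equivalent norms on linear combinations of the $Z(x)$, $x\in W$.

### 2.3 Spatial and temporal ridges

For $\alpha,\delta>0$ consider the envelope
$$f(\omega,\tau)=\langle\omega\rangle^{-d-\alpha}\langle\tau\rangle^{-1-\delta}\tag{2.3}$$
and the compact space $\Omega=(\mathbb R^d\cup\{\infty\})\times(\mathbb R\cup\{\infty\})$. A covariance has *type* $(\alpha,\delta)$ if it has order (2.3) and a symbol $fF$ with $F$ continuous on $\Omega$. Its temporal and spatial *ridges* are
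$$\rho_T(u)=\int e^{i\tau u}\langle\tau\rangle^{-1-\delta}F(\infty,\tau)\,d\tau,\qquad \rho_S(h)=\int e^{i\omega\cdot h}\langle\omega\rangle^{-d-\alpha}F(\omega,\infty)\,d\omega .$$
Here $\rho_T(u)$ is the strength of the spatial singularity of $K$ at the lag $(0,u)$, and $\rho_S(h)$ is that of the temporal singularity at $(h,0)$. By Lemma B.6, the ridges on $(-T,T)$ and $D-D$ do not depend on the choice of symbol, and neither vanishes identically near the origin.

A *taper* is a continuous, compactly supported correlation function. A temporal taper $\theta_T(u)$ is *mild* if $\widehat\theta_T(\tau)=o(|\tau|^{-1-\delta})$. A spatial taper $\theta_S(h)$ is mild if $\widehat\theta_S(\omega)=o(|\omega|^{-d-\alpha})$. All sufficiently smooth tapers are mild.

## 3 The $\mathcal{DM}$, $\mathcal{DGW}$ and $\mathcal{DGW}_{\rm Tap}$ families

*1. The space-time Matérn model $\mathcal{DM}$* (Fuentes et al., 2008; Ip and Li, 2017) has spectral density proportional to
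$$(\zeta^2\upsilon^2+\upsilon^2|\omega|^2+\zeta^2\tau^2+\epsilon|\omega|^2\tau^2)^{-\nu},\qquad \zeta,\upsilon,\epsilon>0,\quad\nu>d/2.\tag{3.1}$$

*2. The dynamical model $\mathcal{DGW}$* (Porcu et al., 2020) belongs to the family
$$K(h,u)=\sigma^2w^{-\gamma}\varphi(w^{a}h),\qquad w=1+|u/\xi|^\delta,\quad 0<\delta<2.\tag{3.2}$$
It has $a=1$ and $\varphi(h)=\varphi_\mu(|h|/\beta)$, where, for $\kappa\ge0$,
$$\varphi_\mu(r)=\frac{\mathbf 1_{r<1}}{B(1+2\kappa,\mu)}\int_r^1(y^2-r^2)^\kappa(1-y)^{\mu-1}\,dy$$
is the Generalized Wendland function. The choice $a=0$ gives separable models. A Matérn function $\varphi$ with $-1/2\le a<0$ gives the model of Gneiting (2002).

> **Condition C.** Either $\varphi$ is a Matérn correlation with smoothness $\nu$, and $\alpha=2\nu$; or it is a Generalized Wendland function with $\mu>(d+7)/2+\kappa$, and $\alpha=1+2\kappa$. Moreover, (3.2) remains positive definite when $\gamma$ is replaced by some $\gamma'<\gamma$.

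The last requirement only excludes the smallest valid exponent. For separable and Gneiting models it holds when $\gamma>-ad$. Validity conditions for $\mathcal{DGW}$ are given by Porcu et al. (2020). We assume Condition C whenever (3.2) is used.

*3. The tapered model $\mathcal{DGW}_{\rm Tap}$* (Faouzi et al., 2023) is $\mathcal{DGW}$ multiplied by $(1-|u|/\xi)_+^4$.

**Proposition 3.1.** *These families have the following types and, up to positive factors, the following ridges.*

| Family | Type | $\rho_T$ | $\rho_S$ |
|---|---|---|---|
| $\mathcal{DM}$ | $(2\nu-d,\,2\nu-1)$ | Matérn | Matérn |
| (3.2) | $(\alpha,\delta)$ | $w^{a\alpha-\gamma}$ | $\gamma\varphi-a\,h\cdot\nabla\varphi$ |
| $\mathcal{DGW}_{\rm Tap}$, $\delta\le1$ | $(1+2\kappa,\delta)$ | $w^{\alpha-\gamma}(1-\lvert u\rvert/\xi)_+^4$ | $(\gamma+4\cdot\mathbf 1_{\delta=1})\varphi-h\cdot\nabla\varphi$ |

## 4 Efficiency theorems for space-time covariance functions

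Conditions A and B are in force throughout. For $K$ of type $(\alpha,\delta)$ with $\alpha\ne d\delta$, define the set of *essential lags*
$$\mathcal S(K)=\begin{cases}\{(0,u):|u|<T,\ \rho_T(u)\ne0\},&\alpha<d\delta,\\ \{(h,0):h\in D-D,\ \rho_S(h)\ne0\},&\alpha>d\delta.\end{cases}$$

**Theorem 4.1.** *Let $K$ have type $(\alpha,\delta)$, and let $\theta_T,\theta_S$ be mild tapers with arbitrary ranges.*

1. *$\theta_TK$ is efficient if and only if $\alpha\ge d\delta$.*
2. *$\theta_SK$ is efficient if and only if $\alpha\le d\delta$.*
3. *$\theta_S\theta_TK$ is efficient if and only if $\alpha=d\delta$.*
4. *Let $\alpha\ne d\delta$, and let $O$ be a neighborhood of a point of $\mathcal S(K)$. Every sequence of working kernels with $\widetilde K_n(x,y)=0$ for $x-y\in O$ is strictly inefficient.*

*In the efficient cases, $\tilde v_n/v_n\to1$ in probability.*

Point 4 assumes nothing about the smoothness or stationarity of $\widetilde K_n$. It applies to dynamical supports as well as compact ones.

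**Theorem 4.2.** *Let $K$ and $\widetilde K$ have the same type $(\alpha,\delta)$.*

1. *If $\alpha<d\delta$, then $\widetilde K$ is efficient if and only if $\tilde\rho_T=c\rho_T$ on $(-T,T)$ for some $c>0$.*
2. *If $\alpha>d\delta$, then $\widetilde K$ is efficient if and only if $\tilde\rho_S=c\rho_S$ on $D-D$ for some $c>0$.*
3. *If $\alpha=d\delta$, then $\widetilde K$ is always efficient.*

*If $\widetilde K$ is not efficient, it is strictly inefficient. In all three cases, the Kirchner–Bolin condition implies both ridge identities with a common $c$, and equivalence of the Gaussian measures implies both with $c=1$.*

**Corollary 4.3.**

1. *Let $K$ be $\mathcal{DM}$. Mild spatial tapers are efficient for every $d$. For $d=1$, so are mild temporal tapers and products of the two. For $d\ge2$, all working kernels with temporal range at most a fixed $r<T$ are strictly inefficient.*
2. *Let $K$ be $\mathcal{DGW}$. If $1+2\kappa\ge d\delta$, every mild temporal taper gives an efficient, compactly supported kernel. If $1+2\kappa<d\delta$, all working kernels with temporal range at most a fixed $r<T$ are strictly inefficient.*
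3. *Let $K$ be $\mathcal{DGW}$ with $\xi<T$. Then $\mathcal{DGW}_{\rm Tap}$ with the same parameters is efficient if and only if either $\delta<1$ and $1+2\kappa\ge d\delta$, or $\delta=1$ and $1+2\kappa=d$.*

Smoother tapers therefore give a real gain. For $d=2$, $\delta=1$ and $\kappa>1/2$, the taper $(1-|u|/\xi)^4_+$ is inefficient, whereas $(1-|u|/\xi)_+^4(1+4|u|/\xi)$ is efficient.

**Remark 4.1.** Take $\delta=1$ and a common $\kappa$. Theorem 4.2 of Faouzi et al. (2023, arXiv numbering) asserts that one scalar equation makes $\mathcal{DGW}$ and $\mathcal{DGW}_{\rm Tap}$ equivalent. But their temporal ridges cannot agree for small $u>0$, as analytic continuation to the endpoint of the taper shows.

Their Theorem 4.1(1) asserts equivalence within $\mathcal{DGW}_{\rm Tap}$ when $\sigma^2$ and $\beta$ vary with $\sigma^2/\beta^{1+2\kappa}$ fixed. But $\rho_S(0)=\sigma^2(\gamma+4)/(\pi\xi)$ then varies. By our Theorem 4.2, the measures are orthogonal in both situations. The expansions used there let both frequencies tend to infinity, and so miss the strips in which one frequency stays bounded.

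We now turn to general envelopes. Let $\mathrm{KL}_n(c)$ be the Kullback–Leibler divergence of the law of $(Z(X_0),\dots,Z(X_n))$ under $K$ relative to its law under $\widetilde K/c$, averaged over the sites.

**Theorem 4.4.** *Let $K$ and $\widetilde K$ have order $f$. For a sequence $c_n$ bounded away from $0$ and $\infty$, the following are equivalent.*

1. *$\widetilde K$ is efficient and $\tilde v_n/(c_nv_n)\to1$ in probability.*
2. *$\mathrm{KL}_n(c_n)=o(n)$.*
3. *$\|\widehat{\chi H_n}\|_n\to0$ for every $\chi\in C_c^\infty(W-W)$, where $H_n=\widetilde K-c_nK$.*

*Moreover, $\widetilde K$ is efficient if and only if these conditions hold for some such sequence.*

For comparison, equivalence of measures forces the divergence to stay bounded. Stein (1999, Chapter 4) discusses the link between likelihood and prediction in that case. Appendix D shows that maximum likelihood recovers the factor $c_n$.

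Let $V\ne\{0\}$ be a linear subspace of $\mathbb R^m$, and let $x_V$ denote orthogonal projection. An *admissible $V$-taper* is a function $\theta(x)=\int_Ve^{il\cdot x}q(dl)$ that vanishes for large $|x_V|$, where $q$ is a symmetric probability measure with
$$\lim_{R\to\infty}\ \sup_k\frac1{f(k)}\int_{|l|>R}f(k-l)\,q(dl)=0.\tag{4.1}$$
By (2.1), every $C^\infty$ taper on $V$ is admissible.

**Theorem 4.5.** *For $K=K_f$, the following are equivalent.*

1. *$\|f(\cdot-l)-f\|_n\to0$ for every $l\in V$.*
2. *For every $W$ and $p$, and every admissible $V$-taper $\theta$, the kernel $\theta K$ is efficient.*
3. *For every $W$ with uniform $p$, and every $r>0$, there is an efficient sequence of working kernels that vanish for $|(x-y)_V|\ge r$.*

Point 1 is an averaged form of the condition $f(k+l)/f(k)\to1$, which Stein (2011) studied in connection with the screening effect. The pointwise condition implies it. The converse fails for (2.3) with $\alpha=d\delta$.

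## 5 Conclusion

For scattered space-time data, the admissible supports are decided by comparing the spatial smoothness per dimension, $\alpha/d$, with the temporal smoothness $\delta$. If space is rougher in this sense, correlation at long time lags matters to first order however dense the data become. If time is rougher, the roles are exchanged. In the balanced case both ridges become irrelevant.

The results concern exact observations at independent sites and a random target. They give no rates of convergence, and they do not cover noisy data or station-by-time grids.

## Appendix A. Background material

### A.1 Tight and negligible matrices

Let $\mathcal N(A,\eta)$ count the singular values of $A$ that exceed $\eta$. Consider random matrices $A_n$ with at most $Cn$ rows and columns. They are *tight* if
$$\lim_{M\to\infty}\limsup_n\ \mathbb E\,\mathcal N(A_n,M)/n=0.$$
They are *negligible* if $\mathbb E\,\mathcal N(A_n,\eta)=o(n)$ for every $\eta>0$. We write $A_n\approx A_n'$ when the difference is negligible. These are random versions of the sparsely unbounded and zero-distributed sequences of Garoni and Serra-Capizzano (2017).

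By Ky Fan's inequalities, both $\mathcal N(A+A',\eta+\eta')$ and $\mathcal N(AA',\eta\eta')$ are at most $\mathcal N(A,\eta)+\mathcal N(A',\eta')$. We use the following facts.

**(F1)** Both classes are closed under sums and submatrices. A product of tight matrices is tight, and it is negligible if one factor is.

**(F2)** An expected trace norm, or expected squared Frobenius norm, of size $O(n)$ gives tightness. Size $o(n)$ gives negligibility. If $\|A_n\|\le C$, negligibility is equivalent to $\mathbb E\|A_n\|_F^2=o(n)$.

**(F3)** Let $A_n$ be positive semidefinite, of nonrandom size, with identically distributed diagonal entries. It is tight if these entries are $O_P(1)$, and negligible if they are $o_P(1)$. Indeed, deleting the rows and columns whose diagonal entry exceeds $t$ gives $\mathbb E\,\mathcal N(A_n,\eta)\le Cn\{\mathbb P((A_n)_{11}>t)+t/\eta\}$.

**(F4)** If $A_n\approx I$ is invertible, then $A_n^{-1}\approx I$. Indeed, at most $\mathcal N(A_n-I,1/2)$ singular values of $A_n$ lie below $1/2$. So $A_n^{-1}$ is tight, and $A_n^{-1}-I=A_n^{-1}(I-A_n)$.

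### A.2 Periodization

By (2.1), $\|g(\cdot-l)\|_n\le(1+C|l|)^N\|g\|_n$. Hence, for $\chi\in C_c^\infty$,
$$\|\widehat\chi*g\|_n\le C_\chi\|g\|_n,\qquad |\widehat\chi|*f\le C_\chi f.\tag{A.1}$$
By (2.2), for fixed $M\ge1$ and large $n$,
$$\Phi(M\lambda_n)\le CM^{-b}n,\qquad \big\|f\,\mathbf 1_{f\notin(\lambda_n/M,\,M\lambda_n)}\big\|_n\le\frac{2\Phi(M\lambda_n)}{n}+\frac{2\Phi(\lambda_n/M)}{Mn}\le CM^{-b}.\tag{A.2}$$

Fix $\chi_0\in C_c^\infty$ equal to $1$ on $W-W$, and a number $L_0$ larger than the diameter of its support. Let $\Lambda=(2\pi/L_0)\mathbb Z^m$. If $H$ has symbol $g$, Poisson summation gives
$$H(x)=\sum_{k\in\Lambda}a_ke^{ik\cdot x}\quad(x\in W-W),\qquad a_k=(2\pi/L_0)^m(\widehat\chi_0*g)(k).$$
By (2.1),
$$|a_k|\le Cf(k),\qquad \sum_{k\in\Lambda}\frac{|a_k|}{f(k)+\lambda_n}\le Cn\|g\|_n,\qquad \sum_{k\in\Lambda+\vartheta}\frac{f(k)}{f(k)+\lambda}\le C\Phi(\lambda),\tag{A.3}$$
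uniformly in the shift $\vartheta$.

The *splitting at level $\lambda$* writes $H=H^{>}+H^{\le}$, according to whether $f(k)>\lambda$ or not. The kernel $H^>(x-y)$ has rank at most $C\Phi(\lambda)$. The matrix of $H^{\le}$ at $j$ sites has trace norm at most
$$j\sum_{f(k)\le\lambda}|a_k|\le Cj\lambda\Phi(\lambda).$$

## Appendix B. Technical results

### B.1 Technical lemmas

In this subsection $K$ has order $f$. Except for Lemma B.3(3), every statement and proof applies equally along a subsequence.

**Lemma B.1.** *Let $j\asymp n$, and let $G$ be the covariance matrix at $X_0,\dots,X_j$. Then $v_j/s_n$ and $s_n/v_j$ are $O_P(1)$. The matrices $G/s_n$ and $s_nG^{-1}$ are tight.*

*Proof.* The upper bound uses exchangeability of leverages, as in Mourtada and Rosasco (2022). Put $t=(j+1)\lambda$. Splitting $K$ at level $\lambda$ gives
$$\operatorname{tr}G(G+tI)^{-1}\le C\Phi(\lambda).$$
The $i$th diagonal entry of this matrix is $v'/(v'+t)$, where $v'$ is the variance of $Z(X_i)$ given the other values observed with noise of variance $t$. Noise can only increase this variance, so $\mathbb P(v_j>t)\le C\Phi(\lambda)/j$. Also $\mathcal N(G,t)\le C\Phi(\lambda)$. Taking $\lambda=M\lambda_n$ and using (A.2) proves the claims about $v_j/s_n$ and $G/s_n$.

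For the lower bound, let $Y$ be a field with spectral density $\lambda f/(f+\lambda)\le\min(f,\lambda)$. Its variance is $\lambda\Phi(\lambda)$, and its kriging variance is at most $Cv_j$. For every unit vector $e$ in its linear span, Plancherel's theorem gives $\int\langle Y(x),e\rangle^2dx\le(2\pi)^m\lambda$. Sum this over an orthonormal basis of the span of the data. The explained variance at $X_0$ then has mean at most $Cj\lambda$, so
$$\mathbb P\{v_j<c\lambda\Phi(\lambda)\}\le Cj/\Phi(\lambda).$$
With $\lambda=\lambda_n/M$ we obtain $\mathbb P(v_j<cs_n/M)\le CM^{-b}$. Finally, the diagonal entries of $s_nG^{-1}$ are distributed as $s_n/v_j$, so (F3) applies. ∎

The next lemma passes between random matrices and spectra.

**Lemma B.2.** *Let $H_n$ be possibly complex functions with symbols $|g_n|\le Cf$, uniformly in $n$.*

1. *If $\|\widehat{\chi H_n}\|_n\to0$ for all $\chi\in C_c^\infty(W-W)$, then the matrix of $H_n/s_n$ at $O(n)$ sites is negligible.*
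2. *Let $A,A'\subset W$ be open. Suppose that the submatrix of $[H_n(X_i-X_j)/s_n]_{i,j=0}^n$ with $X_i\in A$ and $X_j\in A'$ is negligible. Then $\|\widehat{\chi H_n}\|_n\to0$ for all $\chi\in C_c^\infty(A-A')$.*

*Proof.* (1) Take a compact $W'\subset W$ and $\chi\in C_c^\infty(W-W)$ equal to $1$ on $W'-W'$. The matrices of $H_n$ and $\chi H_n$ differ by a matrix of expected rank at most $Cn\,\mathbb P(X_0\notin W')$. Split $\chi H_n$ at level $M\lambda_n$. The first part has rank at most $CM^{-b}n$. By (A.3), the second has trace norm at most $CMns_n\|\widehat{\chi H_n}\|_n=o(ns_n)$. Let $n\to\infty$, then $M\to\infty$ and $W'\uparrow W$.

(2) Choose nonnegative $\psi\in C_c^\infty(A)$ and $\psi'\in C_c^\infty(A')$ such that
$$\chi_1(x)=\int\psi(y+x)\psi'(y)\,dy\tag{B.1}$$
is positive on the support of $\chi$. Since $\chi/\chi_1\in C_c^\infty$, (A.1) shows that it suffices to treat $\chi_1$.

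Fix $M_0$ and a shift $\vartheta$. Let $I_n$ be the set of $k\in\Lambda+\vartheta$ with $\lambda_n/M_0<f(k)<M_0\lambda_n$. By (A.3), $|I_n|=O(n)$. For $k,l\in I_n$ put
$$\Theta_{kl}=\iint H_n(x-y)\,\psi(x)e^{-ik\cdot x}\,\psi'(y)e^{il\cdot y}\,dx\,dy=(2\pi)^{2m}\int g_n(k')\,\widehat\psi(k-k')\,\widehat{\psi'}(k'-l)\,dk'.$$
Then $\Theta_{kk}=(2\pi)^m\widehat{\chi_1H_n}(k)$. By (2.1), $|\Theta_{kl}|\le Cf(k)\langle k-l\rangle^{-m-1}$, so $\|\Theta\|=O(\lambda_n)$. We show that $\Theta/\lambda_n$ is negligible by approximating it with a Monte Carlo average.

Define the vectors $y(x)=(\psi(x)e^{-ik\cdot x}/p(x))_{k\in I_n}$ and $y'(x)=(\psi'(x)e^{il\cdot x}/p(x))_{l\in I_n}$. Their squared norms are $O(n)$. Fix an integer $J$, put $r=\lfloor n/2\rfloor$, and draw $U_i,V_j$ for $i,j\le Jr$ independently from $p$. Set
$$\Xi(x,x')=H_n(x-x')\,y(x)y'(x')^\top,\qquad \Theta^J=(Jr)^{-2}\sum_{i,j}\Xi(U_i,V_j).$$
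Then $\mathbb E\Theta^J=\Theta$.

The matrices with columns $y(U_i)/\sqrt n$ and $y'(V_j)/\sqrt n$ are tight by (F2). The matrix $[H_n(U_i-V_j)/s_n]$, restricted to $U_i\in A$ and $V_j\in A'$, consists of $J^2$ blocks. Each block is negligible by hypothesis. Up to a bounded scalar, $\Theta^J/\lambda_n$ is a product of these three matrices, so it is negligible.

Now split $H_n$ at level $M\lambda_n$. The contribution of $H_n^>$ to $\Theta^J-\Theta$ has rank at most $CM^{-b}n$. For the other part, Parseval's identity and (A.3) give
$$\int_W|H_n^\le(x-x')|^2\,dx'\le CM^2n\lambda_n^2,$$
and the same holds with $x$ and $x'$ exchanged. Let $\Xi^\le$ be the corresponding part of $\Xi$. Then $\mathbb E\|\Xi^\le\|_F^2\le CM^2n^3\lambda_n^2$. By Bessel's inequality, the conditional mean of $\Xi^\le$ given either argument has squared Frobenius norm at most $CM^2n^2\lambda_n^2$.

The variance formula for a two-sample average now shows that this part of $\Theta^J-\Theta$ has mean squared Frobenius norm at most $CM^2n\lambda_n^2/J$. Therefore
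$$\limsup_n\frac{\mathcal N(\Theta/\lambda_n,2\eta)}n\le CM^{-b}+\frac{CM^2}{J\eta^2}.$$
Letting $J\to\infty$ and then $M\to\infty$ shows that $\Theta/\lambda_n$ is negligible.

By (F2) and the Cauchy–Schwarz inequality, $\sum_{k\in I_n}|\Theta_{kk}|=o(n\lambda_n)$. This sum is $O(n\lambda_n)$ uniformly in $\vartheta$, so we may integrate over a cell of $\Lambda$. Thus the band $\lambda_n/M_0<f<M_0\lambda_n$ contributes $o(1)$ to $\|\widehat{\chi_1H_n}\|_n$. By (A.2), its complement contributes at most $CM_0^{-b}$. Let $M_0\to\infty$. ∎

The following lemma is the rigidity property announced in Section 1.2.

**Lemma B.3.** *Let $\widetilde K_n$ be efficient working kernels, and let $G,\widetilde G$ be the true and working covariance matrices at $X_0,\dots,X_n$. Put*
$$v^{(i)}=1/(G^{-1})_{ii},\qquad\tilde v^{(i)}=1/(\widetilde G^{-1})_{ii},\qquad\Delta=\operatorname{diag}(\tilde v^{(i)}/v^{(i)}).$$

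1. *We have $\widetilde G\Delta^{-1}/s_n\approx G/s_n$.*
2. *If the $\widetilde K_n$ are stationary, there are constants $c_n>0$ such that $\tilde v_n/(c_nv_n)\to1$ in probability and $\widetilde G/(c_ns_n)\approx G/s_n$.*
3. *If in addition $\widetilde K_n$ does not depend on $n$, then $c_{2n}/c_n\to1$.*

*Proof.* (1) Let $L=\operatorname{diag}(v^{(i)})G^{-1}$ and $\widetilde L=\operatorname{diag}(\tilde v^{(i)})\widetilde G^{-1}$. Their $i$th rows are the coefficients of the two leave-one-out kriging errors at $X_i$, and $v^{(i)},\tilde v^{(i)}$ are the corresponding kriging variances (Dubrule, 1983).

The $i$th diagonal entry of $(\widetilde L-L)G(\widetilde L-L)^\top$ is the excess mean squared error at $X_i$. It is distributed as $v_n(R_n-1)=o_P(s_n)$. By (F3), $(\widetilde L-L)(G/s_n)^{1/2}$ is negligible. Lemma B.1 then gives $\widetilde L\approx L$.

The matrix $L^{-1}=(G/s_n)\operatorname{diag}(s_n/v^{(i)})$ is tight, so $L^{-1}\widetilde L\approx I$. By (F4),
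$$\widetilde G\Delta^{-1}G^{-1}=\widetilde L^{-1}L\approx I.$$
Multiply on the right by $G/s_n$.

(2) Let $S$ be any set of indices, possibly random, and let the subscript $S$ denote principal submatrices. By interlacing, $s_nG_S^{-1}$ is tight. Since $\Delta$ is diagonal, Point 1 gives
$$G_S^{-1}\widetilde G_S\Delta_S^{-1}\approx I.\tag{B.2}$$
Suppose that two coupled copies of the design have the same $G_S$ and the same $\widetilde G_S$. Applying (B.2) to both and using (F4), we obtain
$$\Delta_S(\Delta'_S)^{-1}\approx I.\tag{B.3}$$
We use two couplings, and the metric $\mathrm d(s,t)=\min(1,|\log(s/t)|)$.

First, resample half of $X_1,\dots,X_n$, and let $S$ index the unchanged sites, including $X_0$. By (B.3) and exchangeability within $S$, the ratio $\tilde v_n/v_n$ changes by $o_P(1)$ in this metric. Then resample the other half. The ratio is thus asymptotically unchanged when all the data sites are replaced by an independent copy. By Fubini's theorem we may fix the value of that copy. This gives nonrandom functions $c_n(x)>0$ with
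$$\mathbb E\,\mathrm d\big(\tilde v_n/v_n,\ c_n(X_0)\big)\to0.\tag{B.4}$$

Second, fix $z\in\mathbb R^m$ and let $p_z(x)=\min\{p(x),p(x+z)\}$, with $p=0$ outside $W$. Draw independent pairs $(X_i,X_i')$ as follows. With probability $\int p_z$, draw $X_i$ from the normalized density $p_z$, set $X_i'=X_i+z$, and put $i$ in $S$. Otherwise draw the two sites from the normalized remainders $p-p_z$ and $p-p_z(\cdot-z)$.

Both designs satisfy Condition A. By stationarity they share $G_S$ and $\widetilde G_S$. Hence (B.3) and (B.4) give
$$\int\mathrm d\big(c_n(x),c_n(x+z)\big)\,p_z(x)\,dx\to0.$$
Since $p(x)p(x+z)\le Cp_z(x)$, dominated convergence in $z$ yields $\mathbb E\,\mathrm d(c_n(X_0),c_n(X_1))\to0$. Fixing the value of $X_1$, we may therefore take $c_n$ constant in (B.4). Then $\Delta/c_n\approx I$, and Point 1 gives the matrix statement.

(3) Apply (B.2) with $S=\{0,\dots,n\}$ at the sample sizes $n$ and $2n$. It follows that $G_S^{-1}\widetilde G_S/c_n\approx I$ and $G_S^{-1}\widetilde G_S/c_{2n}\approx I$. By (F4), $c_{2n}/c_n\to1$. ∎

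For the converse we must show that the kriging errors do not concentrate in the few directions where the two kernels disagree.

**Lemma B.4.** *Let $\widetilde K$ have order $f$, and let $c_n$ be bounded. Suppose that the matrix of $(\widetilde K-c_nK)/s_n$ at $2n$ sites is negligible. Then $R_n\to1$ and $\tilde v_n/v_n-c_n\to0$ in probability.*

*Proof.* Let $\mathcal H$ be the closed span of the $Z(x)$, $x\in W$. There is a bounded, positive, invertible operator $B$ on $\mathcal H$ with $\langle BZ(x),Z(y)\rangle=\widetilde K(x-y)$. Let $P_j$ project onto the span of $Z(X_1),\dots,Z(X_j)$, and put $e_j(x)=(I-P_j)Z(x)$.

Let $\Psi=P_{2n}(B-c_nI)P_{2n}$. On the range of $P_{2n}$ it is unitarily equivalent to $G^{-1/2}(\widetilde G-c_nG)G^{-1/2}$, where the matrices are taken at $X_1,\dots,X_{2n}$. Since $\|\Psi\|\le C$, Lemma B.1 and (F2) give $\mathbb E\|\Psi\|_F^2=o(n)$.

Fix $M$, and put $r=\lfloor n/2\rfloor$ and $A=\{x\in W:\|e_r(x)\|^2\le Ms_n\}$. For $j\ge r$ define
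$$Q_j=\int_Ae_j(x)\otimes e_j(x)\,p(x)\,dx=(I-P_j)Q_r(I-P_j).$$
Then $\|Q_j\|_F$ is nonincreasing in $j$, and $\operatorname{tr}Q_r\le Ms_n$. The update formula
$$\|e_j(x)\|^2-\|e_{j+1}(x)\|^2=\frac{\langle e_j(x),e_j(X_{j+1})\rangle^2}{\|e_j(X_{j+1})\|^2},$$
used on the event $X_{j+1}\in A$, gives
$$\mathbb E\operatorname{tr}(Q_j-Q_{j+1})\ge\mathbb E\|Q_j\|_F^2/(Ms_n).$$
Summing over $r\le j<n$ yields $\mathbb E\|Q_n\|_F^2\le2M^2s_n^2/n$.

Let $\Sigma=\sum_{i=n+1}^{2n}\mathbf 1_A(X_i)\,e_n(X_i)\otimes e_n(X_i)$. Then
$$\mathbb E\|\Sigma\|_F^2\le nM^2s_n^2+n^2\,\mathbb E\|Q_n\|_F^2\le3nM^2s_n^2 .$$
Take $X_{n+1}$ as the target and write $e=e_n(X_{n+1})$. By symmetry among the last $n$ sites,
$$n\,\mathbb E\big[\mathbf 1_A(X_{n+1})\|\Psi e\|^2\big]=\mathbb E\operatorname{tr}(\Psi^2\Sigma)\le C\big(\mathbb E\|\Psi\|_F^2\ \mathbb E\|\Sigma\|_F^2\big)^{1/2}=o(ns_n).$$
By Lemma B.1, $\limsup_n\mathbb P(X_{n+1}\notin A)\to0$ as $M\to\infty$, and $s_n/\|e\|^2=O_P(1)$. Hence $\|\Psi e\|/\|e\|\to0$ in probability.

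The working predictor is the projection in the inner product $\langle B\cdot,\cdot\rangle$. It differs from the optimal predictor by
$$y=(P_nBP_n)^{-1}P_nBe=(P_nBP_n)^{-1}P_n\Psi e,$$
where the inverse is taken on the range of $P_n$. Thus $\|y\|\le C\|\Psi e\|$. Both claims now follow from
$$R_n=1+\|y\|^2/\|e\|^2,\qquad\tilde v_n=c_n\|e\|^2+\langle\Psi e,e\rangle-\langle By,y\rangle.\qquad∎$$

### B.2 Results on space-time spectra

In this subsection $f$ is the envelope (2.3). Put $q_S=d/(d+\alpha)$ and $q_T=1/(1+\delta)$, so that $\alpha<d\delta$ means $q_S>q_T$. Let $\pi_n$ be the probability measure with density $f/\{n(f+\lambda_n)\}$. The next computation is familiar from the spectral asymptotics of tensor products (Karol' et al., 2008).

**Lemma B.5.** *The envelope (2.3) satisfies Condition B, and $s_n=n^{-\min(\alpha/d,\delta)+o(1)}$. The measures $\pi_n$ converge weakly on $\Omega$ to a measure $\pi$, as follows.*

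- *If $\alpha<d\delta$, then $\pi$ is carried by $\{\infty\}\times\mathbb R$ and has a positive density there.*
- *If $\alpha>d\delta$, then $\pi$ is carried by $\mathbb R^d\times\{\infty\}$ and has a positive density there.*
- *If $\alpha=d\delta$, then $\pi$ is the point mass at $(\infty,\infty)$.*

*Proof.* Inequality (2.1) is elementary. The function $\Phi_S(t)=\int t/(t+\langle\omega\rangle^{d+\alpha})\,d\omega$ is comparable to $\min(t,t^{q_S})$, and is asymptotic to a multiple of $t^{q_S}$ as $t\to\infty$. We have
$$\Phi(\lambda)=\int\Phi_S\big(\langle\tau\rangle^{-1-\delta}/\lambda\big)\,d\tau .$$
A strip $|\tau|\le R$ contributes $O(\lambda^{-q_S})$ to $\Phi(\lambda)$. Likewise, a strip $|\omega|\le R$ contributes $O(\lambda^{-q_T})$.

If $q_S>q_T$, dominated convergence shows that $\Phi(\lambda)\asymp\lambda^{-q_S}$. It also shows that the $\tau$-marginal of $\pi_n$ converges to a density proportional to $\langle\tau\rangle^{-q_S/q_T}$. The strips $|\omega|\le R$ have vanishing mass. The case $q_S<q_T$ is symmetric.

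If $q_S=q_T$, the integral is comparable to $\lambda^{-q_S}\log(2/\lambda)$ for $\lambda\le1$, so both kinds of strip have vanishing mass. These estimates of $\Phi$ also give (2.2) and the order of $s_n$. ∎

Ridges are defined, by the same formulas, for any symbol $fF$ with $F\in C(\Omega)$.

**Lemma B.6.** *Let $H$ have such a symbol, and let $\chi\in C_c^\infty(W-W)$. Then $\widehat{\chi H}=fF_\chi$ with $F_\chi\in C(\Omega)$. This symbol has ridges $\chi(0,\cdot)\rho_T$ and $\chi(\cdot,0)\rho_S$, and $F_\chi(\infty,\infty)=\chi(0)F(\infty,\infty)$. The limit of $\|\widehat{\chi H}\|_n$ exists, and it is zero exactly when*
$$\chi(0,\cdot)\rho_T\equiv0\ \ (\alpha<d\delta),\qquad\chi(\cdot,0)\rho_S\equiv0\ \ (\alpha>d\delta),\qquad\chi(0)F(\infty,\infty)=0\ \ (\alpha=d\delta).$$
*If $H$ is a covariance of type $(\alpha,\delta)$, then $F(\infty,\infty)>0$, and neither ridge vanishes identically near $0$.*

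*Proof.* We have
$$F_\chi(k)=\int\widehat\chi(l)\,\frac{f(k-l)}{f(k)}\,F(k-l)\,dl .$$
For fixed $l$ the integrand extends continuously to $\Omega$, and it is at most $C|\widehat\chi(l)|\langle l\rangle^N$. Hence $F_\chi\in C(\Omega)$.

At $\omega=\infty$, the spatial factor of the ratio equals $1$. Integrating out the spatial part of $l$ leaves a convolution in $\tau$ with the transform of $\chi(0,\cdot)$. This gives the temporal ridge. The other two boundary formulas follow in the same way.

Next, $\|\widehat{\chi H}\|_n=\int|F_\chi|\,d\pi_n\to\int|F_\chi|\,d\pi$. Lemma B.5 and uniqueness of Fourier transforms give the three conditions.

For the last claim take $\chi=\chi_1$ as in (B.1), with $\psi'=\psi\ne0$. Then $(2\pi)^m\widehat{\chi H}(k)$ is the variance of $\int\psi(x)e^{-ik\cdot x}Z(x)\,dx$ under $H$. It is at least $c$ times the variance under $K_f$. Letting $k\to(\infty,\infty)$ gives $F(\infty,\infty)\ge c$. If a ridge vanished near $0$, a function $\psi$ of small support would give $F_\chi(\infty,\infty)=0$, which is a contradiction. ∎

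**Lemma B.7.** *Let $K$ have type $(\alpha,\delta)$, and let $\theta$ be a temporal taper with $|\tau|^{1+\delta}\widehat\theta(\tau)\to\ell<\infty$. Then $\theta K$ has type $(\alpha,\delta)$, with ridges $\theta\rho_T$ and $\rho_S+\ell K(\cdot,0)$. If $\ell=0$, the value $F(\infty,\infty)$ is unchanged. The symmetric statement holds for spatial tapers.*

*Proof.* By the Schur product theorem, $\theta K-c\theta K_f$ is positive semidefinite on $W$. By (2.1), the spectral density of $\theta K_f$ is at least $cf$. A symbol of $\theta K$ is $f\widetilde F$, where
$$\widetilde F(\omega,\tau)=\langle\tau\rangle^{1+\delta}\int\langle t\rangle^{-1-\delta}F(\omega,t)\,\widehat\theta(\tau-t)\,dt .$$
Let $|\tau|\to\infty$. The region $|\tau-t|\le|\tau|/2$ contributes $F(\omega,\infty)+o(1)$. The region $|t|<|\tau|/2$ contributes $\ell\int\langle t\rangle^{-1-\delta}F(\omega,t)\,dt+o(1)$. The rest is $O(|\tau|^{-\delta})$.

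The same splitting shows that $F(\omega,\cdot)\mapsto\widetilde F(\omega,\cdot)$ is a bounded operator on $C(\mathbb R\cup\{\infty\})$. Hence $\widetilde F\in C(\Omega)$, and its boundary values give the stated ridges. ∎

*Proof of Proposition 3.1.* For $\mathcal{DM}$, divide the polynomial in (3.1) by $\langle\omega\rangle^2\langle\tau\rangle^2$. The quotient is continuous and positive on $\Omega$. The ridges have spectral densities proportional to $(\upsilon^2+\epsilon\tau^2)^{-\nu}$ and $(\zeta^2+\epsilon|\omega|^2)^{-\nu}$. We treat (3.2) in three steps.

*Step 1: the function $\varphi$.* We claim that $\widehat\varphi>0$, and that $\langle\omega\rangle^{d+\alpha}(\omega\cdot\nabla)^j\widehat\varphi$ has a finite limit at infinity for $j\le3$, positive for $j=0$. This is clear in the Matérn case.

For the Wendland case we use Bevilacqua et al. (2019, Section 2, Theorems 1 and 2). If $\mu>(d+1)/2+\kappa$, then $\widehat\varphi_\mu\ge0$, and $|\omega|^{d+1+2\kappa}\widehat\varphi_\mu(\omega)$ has a positive finite limit.

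We have $\varphi_\mu(r)=\mathbb E[(1-r^2/U^2)^\kappa\mathbf 1_{r<U}]$ with $U\sim\mathrm{Beta}(1+2\kappa,\mu)$. Replacing $\mu$ by $\mu-1$ multiplies $\mathbb EU^z$ by $1+z/(2\kappa+\mu)$. Comparing Mellin transforms gives
$$r\varphi_\mu'=(2\kappa+\mu)(\varphi_\mu-\varphi_{\mu-1}),\qquad\varphi_\mu(r)=\mathbb E\,\varphi_{\mu-1}(r/U'),\quad U'\sim\mathrm{Beta}(2\kappa+\mu,1).$$
By the first identity, $(\omega\cdot\nabla)^j\widehat\varphi_\mu$ is a linear combination of $\widehat\varphi_\mu,\dots,\widehat\varphi_{\mu-j}$. By Condition C, the limits therefore exist. The second identity gives $\widehat\varphi_\mu>0$, because $\widehat\varphi_{\mu-1}$ is nonnegative and is positive near $0$.

*Step 2: the symbol.* Let $\chi_T\in C_c^\infty(\mathbb R)$ be even and equal to $1$ on $[-T,T]$. Choose $y_0$ with $|u|^\delta\le y_0$ on its support. With $w=1+y/\xi^\delta$, put
$$\Upsilon_\omega(y)=\sigma^2\langle\omega\rangle^{d+\alpha}w^{-\gamma-ad}\,\widehat\varphi(w^{-a}\omega).$$
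By Step 1, $\omega\mapsto\Upsilon_\omega$ is continuous from $\mathbb R^d\cup\{\infty\}$ to $C^3[0,y_0]$, and $\Upsilon_\infty$ is a positive multiple of $w^{a\alpha-\gamma}$. The transform of $\chi_TK$ is $fF$, where $F(\omega,\cdot)=\mathcal T\Upsilon_\omega$ and
$$\mathcal T\Upsilon(\tau)=\frac{\langle\tau\rangle^{1+\delta}}{2\pi}\int\chi_T(u)\,\Upsilon(|u|^\delta)\,e^{-i\tau u}\,du .$$

We show that $\mathcal T$ is bounded from $C^3[0,y_0]$ to $C(\mathbb R\cup\{\infty\})$, and that
$$\mathcal T\Upsilon(\infty)=-c_\delta\Upsilon'(0),\qquad c_\delta=\Gamma(1+\delta)\sin(\pi\delta/2)/\pi .$$
For affine $\Upsilon$ this is the standard Fourier asymptotics of $|u|^\delta$.

Suppose next that $\Upsilon(0)=\Upsilon'(0)=0$ and $\|\Upsilon\|_{C^3}\le1$. The $j$th derivative of $\chi_T(u)\Upsilon(|u|^\delta)$ is then $O(|u|^{2\delta-j})$ for $j\le3$. In a smooth dyadic partition, the piece with $|u|\asymp2^{-i}$ has transform at most
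$$C2^{-i(1+2\delta)}\min\{1,(2^i/|\tau|)^3\}.$$
The sum over $i$ is $O(\langle\tau\rangle^{-1-\delta'})$ for $\delta<\delta'<\min(2\delta,2)$. This proves the assertion about $\mathcal T$.

It follows that $F\in C(\Omega)$, that $\rho_T(u)=\Upsilon_\infty(|u|^\delta)$ for $|u|<T$, and that
$$\rho_S=c_\delta\,\sigma^2\xi^{-\delta}(\gamma\varphi-a\,h\cdot\nabla\varphi).$$

*Step 3: the lower bound.* Write $K=w^{-(\gamma-\gamma')}K'$, where $K'$ is positive definite by Condition C. For each $\omega$, the spatial transform of $K'$ divided by $\sigma^2\widehat\varphi(\omega)$ is a characteristic function in $u$. By Steps 1 and 2 these functions are equicontinuous at $0$. The corresponding laws therefore all give mass at least $1/2$ to one bounded interval.

The factor $w^{-(\gamma-\gamma')}$ is a gamma mixture of symmetric $\delta$-stable characteristic functions. Its spectral density is thus at least $c\langle\tau\rangle^{-1-\delta}$. Convolving in $\tau$ shows that the spectral measure of $K$ dominates $cf(k)\,dk$. Hence $K$ has type $(\alpha,\delta)$.

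Finally, the transform of $(1-|u|/\xi)_+^4$ is asymptotic to $4/(\pi\xi\tau^2)$. Lemma B.7 gives the last row of the table. ∎

## Appendix C. Proofs of the efficiency theorems

*Proof of Theorem 4.4.* Consider the statement
$$(\widetilde G-c_nG)/s_n\ \text{ is negligible}.\tag{C.1}$$
If $\widetilde K$ is efficient, Lemma B.3(2) gives constants for which both Point 1 and (C.1) hold. They stay away from $0$ and $\infty$, because $\tilde v_n/v_n$ does. Any sequence satisfying Point 1 is asymptotic to these constants, so Point 1 implies (C.1).

By Lemma B.2(2) with $A=A'=W$, (C.1) implies Point 3. By Lemmas B.2(1) and B.4, Point 3 implies Point 1.

The eigenvalues $b_j$ of $G^{-1/2}\widetilde GG^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Hence
$$\mathrm{KL}_n(c_n)=\frac12\,\mathbb E\sum_j\Big(\frac{c_n}{b_j}-1-\log\frac{c_n}{b_j}\Big)\asymp\mathbb E\,\big\|G^{-1/2}(\widetilde G-c_nG)G^{-1/2}\big\|_F^2 .$$
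By (F2) and Lemma B.1, this is $o(n)$ exactly when (C.1) holds. The whole argument also applies along subsequences. ∎

*Proof of Theorem 4.2.* Suppose that the relevant ridge identity holds. If $\alpha=d\delta$, take instead $c=\widetilde F(\infty,\infty)/F(\infty,\infty)$. Lemma B.6, applied to $H=\widetilde K-cK$, verifies Point 3 of Theorem 4.4. So $\widetilde K$ is efficient, and $\tilde v_n/v_n\to c$ in probability.

Conversely, suppose that $\widetilde K$ is efficient along a subsequence. Pass to a further subsequence on which the constants of Theorem 4.4 converge to some $c>0$. With $H=\widetilde K-cK$, we get $\|\widehat{\chi H}\|_n\to0$ along it for every $\chi$. Lemma B.6 gives the ridge identity.

For the last assertion, let $B$ be the operator of Lemma B.4. The Kirchner–Bolin condition makes $B-cI$ compact for some $c>0$. Equivalence of measures makes $B-I$ Hilbert–Schmidt, by the Feldman–Hájek theorem.

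For $\psi,\psi'\in C_c^\infty(W)$, define in the complexification of $\mathcal H$
$$z_k=f(k)^{-1/2}\int\psi(x)e^{-ik\cdot x}Z(x)\,dx,$$
and define $z_k'$ likewise from $\psi'$. By (2.1) these vectors are bounded, and $\langle z_k,Z(y)\rangle=O(f(k)^{1/2})$. So $z_k\to0$ weakly as $|k|\to\infty$. For $H=\widetilde K-cK$ and $\chi_1$ as in (B.1), compactness gives
$$(2\pi)^m\,\widehat{\chi_1H}(k)/f(k)=\langle(B-cI)z_k,z_k'\rangle\to0 .$$
Both ridges of $\chi_1H$ therefore vanish. Since $\psi$ and $\psi'$ are arbitrary, Lemma B.6 gives both identities. ∎

*Proof of Theorem 4.1.* By Lemma B.7, a mild temporal taper multiplies $\rho_T$ by $\theta_T$, and leaves $\rho_S$ and $F(\infty,\infty)$ unchanged.

The identity $\theta_T\rho_T=c\rho_T$ is impossible. Indeed, $\rho_T$ is nonzero at nonzero lags arbitrarily close to $0$, which forces $c=1$. But a compactly supported correlation function is smaller than $1$ away from the origin. The same statements hold in space. Points 1–3 and the claim about variances now follow from Theorem 4.2 and its proof.

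For Point 4, let $x_*\in\mathcal S(K)$ be the given point. Choose open sets $A,A'\subset W$ with $x_*\in A-A'\subset O$. Suppose that the working kernels are efficient along a subsequence. The block of $\widetilde G\Delta^{-1}$ with rows in $A$ and columns in $A'$ is zero. By Lemma B.3(1), the same block of $G/s_n$ is negligible. By Lemma B.2(2), $\|\widehat{\chi K}\|_n\to0$ along the subsequence for every $\chi\in C_c^\infty(A-A')$. Taking $\chi(x_*)\ne0$ contradicts Lemma B.6. ∎

*Proof of Corollary 4.3.* Both families have $\rho_T>0$ on $(-T,T)$. For $\mathcal{DM}$ we have $\alpha-d\delta=2\nu(1-d)$. Points 1 and 2 follow from Theorem 4.1.

In Point 3, the case $\alpha<d\delta$ is covered by Point 2, since $\xi<T$. Assume $\alpha\ge d\delta$. If $\delta<1$, the taper is mild and hence efficient.

If $\delta=1$, the two kernels have the same type, so $\alpha=d$ gives efficiency. For $\alpha>d$, efficiency requires
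$$(\gamma+4)\varphi-h\cdot\nabla\varphi=c\,(\gamma\varphi-h\cdot\nabla\varphi)$$
near $h=0$. Letting $h\to0$ gives $\gamma+4=c\gamma$, so $c\ne1$. Then $h\cdot\nabla\varphi=0$ near $0$, which is false.

If $\delta>1$, the convolution of $\langle\tau\rangle^{-1-\delta}$ with the transform of the taper is comparable to $\langle\tau\rangle^{-2}$. As in Lemma B.7, $\mathcal{DGW}_{\rm Tap}$ then has order $\langle\omega\rangle^{-d-\alpha}\langle\tau\rangle^{-2}$. By Lemmas B.1 and B.5, $\tilde v_n/v_n$ is of order $n^{\delta-1+o(1)}$ in probability. Efficiency would give $c_n=n^{\delta-1+o(1)}$ in Lemma B.3, which contradicts $c_{2n}/c_n\to1$. ∎

*Proof of Theorem 4.5.* Assume Point 1. By (2.1) and (4.1), the spectral density $f*q$ of $\theta K$ is comparable to $f$. Moreover,
$$\|f*q-f\|_n\le\int_{|l|\le R}\|f(\cdot-l)-f\|_n\,q(dl)+\varepsilon_R,$$
where $\varepsilon_R\to0$ as $R\to\infty$, uniformly in $n$. Dominated convergence gives $\|f*q-f\|_n\to0$. Point 2 follows from (A.1) and Theorem 4.4. Point 2 implies Point 3 by taking smooth tapers.

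Assume Point 3, and fix $l\in V\setminus\{0\}$. Cut $W$ into the slabs $j\varepsilon\le l\cdot x<(j+1)\varepsilon$. After thin boundary strips are removed, distinct slabs are separated in the direction $l$. By Lemma B.3(1), the corresponding blocks of $G/s_n$ are negligible. The strips contain an arbitrarily small expected fraction of the sites. So $G/s_n$ differs negligibly from its block diagonal part.

Let $U=\operatorname{diag}(e^{il\cdot X_i})$. Let $U_\varepsilon$ be the diagonal matrix equal to $e^{ij\varepsilon}$ on the $j$th slab. It commutes with the block diagonal part, and $\|U-U_\varepsilon\|\le\varepsilon$. Hence
$$\limsup_n\frac{\mathbb E\,\mathcal N\big((UGU^*-G)/s_n,\,3\eta\big)}n\le2\limsup_n\frac{\mathbb E\,\mathcal N(G/s_n,\,\eta/\varepsilon)}n .$$
The right side tends to $0$ with $\varepsilon$, so $(UGU^*-G)/s_n$ is negligible.

Now $UGU^*-G$ is the matrix of $(e^{il\cdot x}-1)K(x)$, which has symbol $g=f(\cdot-l)-f$. Since $W$ is arbitrary, Lemma B.2(2) gives $\|\widehat\chi*g\|_n\to0$ for all $\chi\in C_c^\infty(\mathbb R^m)$. Take $\chi_R(x)=\chi(x/R)$ with $\chi(0)=1$. By (2.1), $\sup|\widehat\chi_R*g-g|/f\to0$ as $R\to\infty$. Therefore $\|g\|_n\to0$. ∎

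## Appendix D. Maximum likelihood estimation of the variance

Let $\mathbf Z=(Z(X_1),\dots,Z(X_n))^\top$, and let $G,\widetilde G$ be the matrices at these sites. In the working model $\sigma^2\widetilde K$, the maximum likelihood estimator of $\sigma^2$ is $\hat\sigma_n^2=\mathbf Z^\top\widetilde G^{-1}\mathbf Z/n$.

**Theorem D.1.** *Let $K$ and $\widetilde K$ have order $f$, and let $\widetilde K$ be efficient. With $c_n$ as in Theorem 4.4, both $c_n\hat\sigma_n^2$ and $\hat\sigma_n^2\tilde v_n/v_n$ tend to $1$ in probability.*

*Proof.* Let $b_j$ be the eigenvalues of $G^{-1/2}\widetilde GG^{-1/2}$. They are bounded away from $0$ and $\infty$, and (C.1) gives $\mathbb E\sum_j(b_j-c_n)^2=o(n)$. Given the sites, $c_n\hat\sigma_n^2$ has mean $n^{-1}\sum_jc_n/b_j=1+o_P(1)$ and variance $O(1/n)$. This proves the first limit. The second follows from Point 1 of Theorem 4.4. ∎
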